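# STABLE RANDOM SELECTION OF EFFICIENT VALUES IN NONCONVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how stably an exactly efficient point can be chosen from an arbitrary compact subset of the unit ball of $\mathbb R^p$, when neither convexity nor uniform efficiency is assumed. Every deterministic rule is discontinuous, so we let the rule use a random seed drawn independently of the data. Let $p\ge3$ and let $L\ge 1$ be nonincreasing and slowly varying. We prove that some rule moves by $O(\delta L(\delta))$ in probability, under all perturbations of Hausdorff size $\delta$, if and only if $\int_0^1\delta^{-1}L(\delta)^{-2}\,d\delta<\infty$. Thus the modulus $\delta\log^a(1/\delta)$ is attainable exactly when $a>1/2$. For $p=2$ the smaller modulus $\delta\log\log(1/\delta)$ is attainable; its optimality is left open. As an application, when the feasible value mapping of a parametric problem is compact-valued and Lipschitz on a bounded open set, every properly efficient value lies on a selection of the marginal mapping that has uniformly bounded trade-offs and is calm, up to a logarithmic factor, at almost every parameter.

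**Key words.** sensitivity analysis, marginal mapping, uniform efficiency, random selection, variational principle, nonconvex multiobjective optimization

**AMS subject classifications.** 90C29, 90C31, 49J53, 60G42

## 1. Introduction.

The optimal value of a scalar problem moves by at most $\delta$ when the set of feasible values moves by $\delta$. With several objectives the optimal value is replaced by the efficient frontier, which may jump. Sensitivity analysis in vector optimization has therefore relied on hypotheses that exclude jumps. Tanino [16] worked with convex problems at normally efficient points. Luc, Soleimani-damaneh, and Zamani [12] treated nonconvex problems by introducing uniform efficiency, a common bound on the trade-offs at all efficient points near a given one, and used it to prove semi-differentiability of the marginal mapping. A second-order theory under further regularity assumptions is developed in [2]. Uniform efficiency is a condition on the unknown frontiers of all nearby problems, and it can fail for a union of two moving squares [12, Example 5]. This leaves open how much stability is available when nothing of the kind is assumed.

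We study this question for a decision maker who needs one efficient value for each set of data. Two rotating points show that no deterministic choice is continuous, so the choice has to be randomized. The usual device is a weighted sum with random weights. It almost surely singles out one value (see [10]), but its modulus of continuity is no better than $\sqrt\delta$. Related results do not settle the question. The Lipschitz selection theory of [6] concerns convex sets. The parametric variational principles of [4, 7] assume convexity and give continuity. The randomized Lipschitz algorithms of [11] return approximate solutions of particular combinatorial problems. We know of no earlier result that determines the attainable moduli for exactly efficient points of general compact sets.

Our main theorem determines them for three or more objectives, by an integral test. The test reflects the quantity that uniform efficiency controls. Ties between efficient points at distance $r$ can be resolved stably by adding noise of slope $\theta$ at scale $r$. The resulting sensitivity is $1/\theta$, and the noise shifts the trade-off vector, which must stay in a bounded set. We construct a rule under which this vector is essentially a martingale, so that the total shift is governed by the sum of $\theta^2$ over all scales. We then construct frontiers on which every rule pays this sum. With two objectives the trade-off vector is one-dimensional and can be steered back, which gives a much smaller modulus.

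Several ingredients are borrowed. The positive result is a stable form of Ekeland's principle [5], with successive quadratic penalties as in [3]. Breaking ties by noise goes back to the isolation lemma [13], and randomly shifted grids are used for reproducibility in [8]. The martingale property of the gradient of a value function is familiar in stochastic control; see, for example, [1]. The negative result uses corrugations in the manner of Nash [14], with phases transported over short time intervals as in [9].

Section 2 fixes notation, and section 3 states the main theorems. Section 4 proves the stable variational principle and the existence of the rules. Section 5 proves that the integral test is necessary. Section 6 applies the results to marginal mappings, including those of problems with inequality constraints and unions of feasible sets.

## 2. Preliminaries.

Throughout, $p\ge2$, $\|\cdot\|$ is the Euclidean norm, $e=(1,\dots,1)\in\mathbb R^p$, and $d_H$ is the Hausdorff distance. The family of nonempty compact subsets of the closed unit ball of $\mathbb R^p$ is denoted by $\mathcal K_p$.

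For a pointed convex cone $K$, a point $y\in Y$ is *$K$-efficient* if $Y\cap(y-K)=\{y\}$. The cones $\mathbb R^p_+$ and $\operatorname{int}(\mathbb R^p_+)\cup\{0\}$ give the sets $\operatorname{Min}Y$ and $\operatorname{WMin}Y$ of efficient and weakly efficient points. As in [12], we use the cones
$$K_\epsilon^+=\{w\in\mathbb R^p:\ w_i+\epsilon\langle e,w\rangle\ge0,\ i=1,\dots,p\},\qquad \epsilon>0.$$
They contain $\mathbb R^p_+$ and increase with $\epsilon$. Every nonzero $w\in K^+_\epsilon$ has $\langle e,w\rangle>0$, and hence lies in the interior of $K^+_{2\epsilon}$. A point is *properly efficient* if it is $K_\epsilon^+$-efficient for some $\epsilon>0$.

A *gauge* is a nonincreasing function $L:(0,1]\to[1,\infty)$ that is slowly varying, that is, $L(\delta/2)/L(\delta)\to1$ as $\delta\downarrow0$.

A *seed* is a point of $\Omega=[0,1]^{\mathbb N}$, equipped with the product measure $\mathbb P$. We usually omit it from the notation. The suprema of Borel functions that occur below are universally measurable, so their distributions are well defined.

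We need three known facts.

(R1) If $\varphi:\mathbb R^d\to\mathbb R$ is 1-Lipschitz, then so is its Moreau envelope
$$M_\tau\varphi(x)=\min_y\{\varphi(y)+\|y-x\|^2/(2\tau)\}.$$
Moreover, $\varphi-\tau/2\le M_\tau\varphi\le\varphi$ and $M_\tau M_{\tau'}=M_{\tau+\tau'}$.

(R2) A square-integrable martingale $(m_k)$ in $\mathbb R^d$ satisfies
$$\mathbb P\Big(\sup_k\|m_k-m_0\|\ge r\Big)\le r^{-2}\sum_k\mathbb E\|m_{k+1}-m_k\|^2 .$$
A nonnegative supermartingale that starts at 1 ever reaches $r>0$ with probability at most $1/r$. These are Doob's maximal inequalities.

(R3) Let $X(u)=\{x\in Q:g(u,x)\le0\}$, with $Q$ compact and convex and $g$ continuously differentiable. Suppose that the Mangasarian–Fromovitz condition holds at every $x\in X(\bar u)$: some $v\in Q-x$ satisfies $\nabla_xg_j(\bar u,x)v<0$ for all active $j$. Then $X$ is pseudo-Lipschitz at each such $(\bar u,x)$ [15, Example 9.51]. By compactness, near $\bar u$ the mapping $X$ is either empty-valued or Lipschitz for $d_H$.

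## 3. Stable efficient rules.

**DEFINITION 1.** *An efficient rule is a Borel mapping $s:\mathcal K_p\times\Omega\to\mathbb R^p$ with $s(Y,\omega)\in\operatorname{Min}Y$ for all $Y$ and $\omega$. Its oscillation is the random variable*
$$\operatorname{osc}_\delta s(Y)=\sup\{\|s(Y')-s(Y)\|:\ Y'\in\mathcal K_p,\ d_H(Y,Y')\le\delta\}.$$
*Given a gauge $L$, the rule is $L$-stable if there is a constant $C$ such that*
$$\mathbb P\big(\operatorname{osc}_\delta s(Y)>t\,\delta L(\delta)\big)\le C/t\qquad\text{for all }Y\in\mathcal K_p,\ \delta\in(0,1],\ t>0. \tag{1}$$

The supremum is inside the probability, so the perturbation $Y'$ may depend on the seed.

*Example 2.* Let $0<\delta<r\le1$ and $Y(u)=\{\pm r(\cos u,\sin u,0,\dots,0)\}$ for $u\in[0,\pi]$. The efficient point has the minus sign at $u=0$ and the plus sign at $u=\pi$. Hence no efficient selection is continuous.

Divide $[0,\pi]$ into $\lceil\pi r/\delta\rceil$ equal intervals. For each seed, the chosen sign changes across one of them. So every rule satisfies $\mathbb P(\operatorname{osc}_\delta s(Y)>r)\ge\delta/(5r)$ for some $Y$. This explains the form of (1).

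Random weighted sums are not $L$-stable for any gauge. A disc and an inscribed regular $m$-gon are at distance of order $m^{-2}$. For a suitable position of the polygon, their minimizers are at distance of order $m^{-1}$ with probability at least $1/2$.

**THEOREM 3.** *Let $p\ge3$ and let $L$ be a gauge. The following statements are equivalent.*

(i) *The gauge satisfies*
$$\int_0^1\frac{d\delta}{\delta L(\delta)^2}<\infty. \tag{2}$$

(ii) *There is an $L$-stable efficient rule all of whose values are $K^+_{1/p}$-efficient.*

(iii) *There are constants $\alpha\in(0,1]$ and $C\ge1$, and probability measures $\mu_Y$ on $\operatorname{WMin}Y$, $Y\in\mathcal K_p$, with the following property. Whenever $d_H(Y,Y')\le\delta\le1$, the measures $\mu_Y$ and $\mu_{Y'}$ have a coupling $(y,y')$ under which $\|y-y'\|\le C\delta L(\delta)$ with probability at least $\alpha$.*

Statement (iii) asks for much less than (ii). It allows weakly efficient points, a different coupling for each pair of sets, and any fixed positive probability of success. The threshold is therefore insensitive to these features of Definition 1. In particular, $L(\delta)=\log^a(16/\delta)$ is attainable exactly when $a>1/2$, and for $p\ge 3$ no rule is Lipschitz in probability.

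The restriction on $p$ is essential.

**THEOREM 4.** *For $p=2$, statement* (ii) *of Theorem 3 holds with $L(\delta)=\log\log(16/\delta)$.*

The implication (ii) $\Rightarrow$ (iii) follows by taking for $\mu_Y$ the law of $s(Y)$ and choosing $t$ large in (1). The remaining assertions are proved in the next two sections.

## 4. A stable variational principle.

Let $\Phi_d$ be the set of 1-Lipschitz functions $\varphi:\mathbb R^d\to\mathbb R$ with $\varphi(0)\le\inf\varphi+2$. We give it the Borel structure of locally uniform convergence.

**THEOREM 5.** *Let $0<\kappa<1$ and let $L$ be a gauge. Assume one of the following conditions:*

(a) *$L$ satisfies* (2)*;*

(b) *$d=1$ and $L(\delta)=\log\log(16/\delta)$.*

*Then there are a constant $C$ and a Borel mapping $x^*:\Phi_d\times\Omega\to\mathbb R^d$ such that, for every $\varphi\in\Phi_d$ and every seed,*
$$\varphi(y)\ge\varphi(x^*(\varphi))-\kappa\|y-x^*(\varphi)\|\qquad\text{for all }y\in\mathbb R^d, \tag{3}$$
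*and, for all $\delta\in(0,1]$ and $t>0$,*
$$\mathbb P\Big(\sup_{\tilde\varphi\in\Phi_d,\ \|\tilde\varphi-\varphi\|_\infty\le\delta}\|x^*(\tilde\varphi)-x^*(\varphi)\|>t\,\delta L(\delta)\Big)\le C/t. \tag{4}$$

In this section $c$ and $C$ denote positive constants that depend only on $d$, $\kappa$, and $L$. Set
$$\beta=\kappa/5,\qquad\Delta=\beta/8,\qquad A=30\sqrt{d+3},\qquad\tau_k=64\beta^{-2}2^{-k}.$$
For a small $c_0>0$, put $\theta_0=c_0/L(1)$ and $\theta_k=\max\{\theta_{k-1}/2,\ c_0/L(2^{-k})\}$. Then
$$\theta_k/2\le\theta_{k+1}\le\theta_k,\qquad\theta_k\ge c_0/L(2^{-k}),\qquad 8A\theta_0\le\Delta. \tag{5}$$
In particular, $(d+3)\theta_0^2\le\beta^2/32$. In case (a), $\sum\theta_k^2\le\frac43c_0^2\sum L(2^{-k})^{-2}<\infty$. In case (b), $\theta_k=c_0/\log((k+4)\log2)$. Decreasing $c_0$, we may therefore assume that
$$\frac{36A^2}{\Delta^2}\sum_k\theta_k^2\le\frac18\ \text{ in case (a)},\qquad\sum_k\exp\Big(-\frac{\Delta}{24A\theta_k}\Big)\le\frac18\ \text{ in case (b)}. \tag{6}$$

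Fix $\varphi\in\Phi_d$ and write $G_k=M_{\tau_k}\varphi$. A step from $x$ to $z$ at stage $k$ has *velocity* $(x-z)/\tau_{k+1}$ and *excess*
$$E_k(x,z)=G_{k+1}(z)+\|z-x\|^2/\tau_k-G_k(x).$$
The excess is nonnegative by (R1). Our first lemma shows that consecutive steps of small excess have nearly equal velocities.

**LEMMA 6.** *The following statements hold.*

(i) *For every $x$ there is $\bar z$ such that $E_k(x,z)\le2\|z-\bar z\|^2/\tau_k$ for all $z$.*

(ii) *If $a\ge0$ and both $E_{k-1}(x^-,x)$ and $E_k(x,z)$ are at most $a^2\tau_k$, then the velocities of these two steps differ by at most $5a$.*

*Proof.* Put $R_k(x,y)=\varphi(y)+\|y-x\|^2/(2\tau_k)-G_k(x)\ge0$. The parallelogram law gives
$$R_{k+1}(z,y)+E_k(x,z)=R_k(x,y)+\frac{\|y+x-2z\|^2}{2\tau_k}. \tag{7}$$
For (i), choose $y$ with $R_k(x,y)=0$ and take $\bar z=(x+y)/2$.

For (ii), choose $y$ with $R_{k+1}(z,y)=0$. By (7), $R_k(x,y)\le a^2\tau_k$ and $\|y+x-2z\|\le\sqrt2\,a\tau_k$. The same identity at stage $k-1$ then gives $\|y+x^--2x\|\le\sqrt8\,a\tau_k$. The difference of these two vectors is $\tau_k$ times the difference of the velocities. ∎

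We now randomize the steps. Fix an integer $\ell\ge0$, called the *level*, and put
$$\theta_{k,\ell}=2^{-\ell}\theta_k,\qquad\nu_{k,\ell}=\theta_{k,\ell}^2\tau_k.$$
Let $\zeta$ be uniform on $[0,1]^d$ and let $\eta_n$, $n\in\mathbb Z^d$, be uniform on $[0,1]$, all independent. Given $x$ and a 1-Lipschitz function $F$, assign to the lattice point $z_n=x+\theta_{k,\ell}\tau_k(n+\zeta)$ the *score*
$$F(z_n)+\|z_n-x\|^2/\tau_k+\nu_{k,\ell}\,\eta_n. \tag{8}$$
Let $T_{k,\ell}F(x)$ be the expectation of the least score. The point with the least score is the *winner*. It is almost surely unique, and we break ties lexicographically. A lattice point is a *competitor* if the sum of the first two terms of (8) is within $2\nu_{k,\ell}$ of its minimum over the lattice. The winner is always a competitor.

**LEMMA 7.** *There are differentiable 1-Lipschitz functions $F_{k,\ell}$ with $F_{k,\ell}=T_{k,\ell}F_{k+1,\ell}$ and the following properties, where scores are computed with $F=F_{k+1,\ell}$.*

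(i) *The mapping $\varphi\mapsto F_{k,\ell}$ is nonexpansive for the uniform distance.*

(ii) *Every competitor $z$ satisfies $E_k(x,z)\le(d+3)\nu_{k,\ell}$.*

(iii) *The winner $z$ satisfies*
$$\nabla F_{k,\ell}(x)=\mathbb E\,\frac{x-z}{\tau_{k+1}}=\mathbb E\,\nabla F_{k+1,\ell}(z). \tag{9}$$

*Proof.* We drop the index $\ell$. The operator $T_k$ is monotone and commutes with translations and with the addition of constants. Hence it is nonexpansive and preserves 1-Lipschitz functions. Applying Lemma 6(i) to the lattice point nearest to $\bar z$, we get
$$G_k\le T_kG_{k+1}\le G_k+(d/2+1)\nu_k .$$
Since $\nu_{k+1}\le\nu_k/2$, the functions $T_k\cdots T_{m-1}G_m$ converge uniformly as $m\to\infty$. Their limits $F_k$ satisfy the recursion, statement (i), and
$$G_k\le F_k\le G_k+(d+2)\nu_k .$$
At the lattice point nearest to $\bar z$, the first two terms of (8) add up to at most $G_k(x)+(d+1)\nu_k$. Together with $G_{k+1}\le F_{k+1}$, this gives (ii).

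For (iii), observe that the law of the marked lattice $\{(z_n,\eta_n)\}$ does not depend on $x$. We may therefore keep it fixed while varying $x$. Almost surely the winner is then locally constant, and the least score has gradient $2(x-z)/\tau_k$. The least score is locally Lipschitz in $x$ with a nonrandom constant, because $F_{k+1}$ is 1-Lipschitz. Dominated convergence gives the differentiability of $F_k$ and the first equality in (9).

Alternatively, keep $\zeta$ and the $\eta_n$ fixed, so that the lattice moves with $x$. Only the first term of (8) now varies. Since $F_{k+1}$ is differentiable, the same argument gives the second equality. ∎

*Proof of Theorem 5.* We begin with case (a). Set $x_0=0$ and $\ell_0=\ell_1=0$. At stage $k$, using fresh random variables, let $x_{k+1}$ be the winner from $x_k$ at level $\ell_k$. Put $v_{k+1}=(x_k-x_{k+1})/\tau_{k+1}$.

The level is raised whenever the velocity has drifted too far. We keep an anchor $\bar v$, initially equal to $v_1$. For $k\ge2$, if
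$$\|v_k-\bar v\|>2^{-\ell_{k-1}}\Delta,$$
we set $\ell_k=\ell_{k-1}+1$ and reset $\bar v=v_k$. Otherwise $\ell_k=\ell_{k-1}$. Thus the level and the anchor are determined by $x_0,\dots,x_k$. Write $\vartheta_k=\theta_{k,\ell_k}$, and note that $\vartheta_k\le\vartheta_{k-1}\le4\vartheta_k$.

*Claim 1.* At each stage there are at most $C$ competitors. At stage $k\ge1$, the velocity $v$ of the step to any competitor satisfies
$$\|v-v_k\|\le A\vartheta_k. \tag{10}$$
The sequence $(x_k)$ converges to a point $x^*$, and
$$\|x^*-x_k\|\le\beta\tau_k\quad(k\ge0),\qquad\|x^*-(x_k-\tau_kv_k)\|\le2A\theta_k\tau_k\quad(k\ge1). \tag{11}$$

By Lemma 7(ii), Lemma 6(ii) applies with $a^2=32(d+3)\vartheta_k^2$. This gives (10). The competitors at stage $k\ge1$ therefore lie in a ball whose radius is $A/2$ times the mesh, so there are at most $(A+1)^d$ of them.

At stage 0 we have $G_0(0)-\inf G_1\le2$. Hence each competitor satisfies $\|z\|^2/\tau_0\le2+(d+3)\theta_0^2\tau_0$. This bounds their number and gives $\|v_1\|\le\beta/2$.

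During level $\ell$, including the step that ends it, the velocity stays within $2^{-\ell}(\Delta+A\theta_0)\le2^{1-\ell}\Delta$ of the anchor. Consequently $\|v_k\|\le\beta/2+4\Delta=\beta$ for all $k$. This proves convergence and the first estimate in (11). The points $x_k-\tau_kv_k$ also converge to $x^*$, and two consecutive ones differ by $\tau_k(v_{k+1}-v_k)$. So (10) gives the second estimate.

*Claim 2.* The point $x^*$ satisfies (3).

We have $G_k(x_k)\ge G_{k+1}(x_{k+1})-E_k(x_k,x_{k+1})$. Summing and using Lemma 7(ii), we obtain
$$G_k(x_k)\ge\varphi(x^*)-\beta^2\tau_k/2. \tag{12}$$
Let $r=\|y-x^*\|>0$. If $r\le2\beta\tau_0$, choose $k$ with $\beta\tau_k<r\le2\beta\tau_k$. Then $\|y-x_k\|\le3\beta\tau_k$, and
$$\varphi(y)\ge G_k(x_k)-\tfrac92\beta^2\tau_k\ge\varphi(x^*)-5\beta^2\tau_k\ge\varphi(x^*)-\kappa r.$$
If $r>2\beta\tau_0$, then (12) with $k=0$ gives $\varphi(x^*)\le\inf\varphi+2+\beta^2\tau_0/2\le\varphi(y)+\kappa r$.

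*Claim 3.* $\mathbb E\,4^{\ell_k}\le2$ for all $k$.

Condition on the history up to a stage $j\ge1$ at which the anchor of level $\ell$ is set. Consider the auxiliary chain that continues at level $\ell$ forever. It agrees with the actual chain until the level is raised, and it also satisfies (10).

By (9), $m_k=\nabla F_{k,\ell}(x_k)$ is a martingale along this chain. By (9) and (10),
$$\|m_k-v_k\|\le A\theta_{k,\ell},\qquad\|m_{k+1}-m_k\|\le3A\theta_{k,\ell}. \tag{13}$$
The level can be raised only if $\|m_k-m_j\|\ge2^{-\ell}\Delta/2$ for some $k$. By (R2) and (6), this has conditional probability at most $1/8$. Hence level $\ell$ is reached with probability at most $8^{-\ell}$, and the claim follows.

*Claim 4.* Outside an event of probability at most $C\delta/(\theta_k^2\tau_k)$, all $\tilde\varphi\in\Phi_d$ with $\|\tilde\varphi-\varphi\|_\infty\le\delta$ produce the same points $x_0,\dots,x_k$.

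Suppose that the points agree up to $x_j$. Then the levels and the lattices at stage $j$ agree. By Lemma 7(i), the scores differ by at most $\delta$. So all these functions have the same winner, unless the two least scores for $\varphi$ are within $2\delta$ of each other.

Put $\nu=\nu_{j,\ell_j}$. If $2\delta\le\nu$, both points of such a near tie are competitors. Given the history and $\zeta$, a fixed pair has scores within $2\delta$ with probability at most $4\delta/\nu$. By Claim 1, the conditional probability of a near tie is at most
$$C\delta/\nu. \tag{14}$$
This bound is trivial if $2\delta>\nu$. Summing over the stages and using Claim 3, we get
$$\sum_{j<k}\frac{C\delta\,\mathbb E\,4^{\ell_j}}{\theta_j^2\tau_j}\le\frac{C\delta}{\theta_k^2\tau_k},$$
as claimed.

We can now prove (4). We may assume that $t$ exceeds a large constant and, by (11), that $r:=t\delta L(\delta)<2\beta\tau_0$. Let $k\ge1$ be the least index with $4A\theta_k\tau_k\le r$. By (5), $\theta_k\tau_k\ge cr$. Since $t$ is large, it follows that $2^{-k}\ge\delta$, and hence $\theta_k\ge c_0/L(\delta)$.

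By (11), two chains that agree up to $x_k$ have limits at distance at most $r$. By Claim 4, the probability in (4) is therefore at most
$$\frac{C\delta}{\theta_k\cdot\theta_k\tau_k}\le\frac{C\delta L(\delta)}{r}=\frac Ct .$$
The functions $F_{k,\ell}(x)$ are continuous in $(\varphi,x)$, so $x^*$ is Borel. This settles case (a).

In case (b) we add a restoring drift at each stage $k\ge1$. Let $\sigma_k=1$ if $v_k\ge\bar v$, and $\sigma_k=-1$ otherwise. Run independent trials of the step described above, at level $\ell=\ell_k$. For the winner $z$ of a trial, put
$$D=\frac{F'_{k+1,\ell}(z)-F'_{k,\ell}(x_k)}{3A\theta_{k,\ell}}.$$
By (9) and (13), $\mathbb ED=0$ and $|D|\le1$. Accept the trial if an independent uniform variable on $[0,1]$ is at most $(2-\sigma_kD)/4$. Let $x_{k+1}$ be the first accepted winner. On the null event that no trial is accepted, use the first winner.

Each trial is accepted with probability $1/2$. The accepted outcome has density $1-\sigma_kD/2$ with respect to the law of one trial. Claims 1 and 2 remain valid, since $x_{k+1}$ is still a competitor.

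To recover Claim 3, use the auxiliary chain with the modified steps and with fixed level and anchor. Estimates (13) still hold. For $0\le a\le1/4$, the function $u\mapsto(1-u/2)\exp(au)$ is concave on $[-1,1]$. By Jensen's inequality, the accepted outcome satisfies $\mathbb E\exp(a\sigma_kD)\le1$. Since $(\theta_k)$ is nonincreasing, it follows that for each $i\ge j$ the process
$$\exp\Big(\frac{\sigma_i(m_k-m_i)}{12A\theta_{i,\ell}}\Big),\qquad k\ge i,$$
stopped at the first change of the sign $\sigma_k$, is a supermartingale.

Suppose that the level is raised at stage $k$. Let $i\ge j$ be the least index with $\sigma_i=\dots=\sigma_k$ in the auxiliary chain. Either $i=j$ or the velocity has just crossed the anchor, so $|v_i-\bar v|\le2A\theta_{i,\ell}$. Hence, by (13) and (5),
$$\sigma_i(m_k-m_i)\ge2^{-\ell}(\Delta-4A\theta_0)\ge2^{-\ell}\Delta/2.$$
For a given $i$, (R2) bounds the probability of this event by $\exp(-\Delta/(24A\theta_i))$. The sum over $i$ is at most $1/8$ by (6). This proves Claim 3.

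To recover Claim 4, let $\varphi$ and $\tilde\varphi$ have the same history up to $x_j$. The velocities of their trial winners lie within $A\vartheta_j$ of $v_j$. By (14), they coincide except with probability $C\delta/\nu$. By (9), the two values of $F'_{j,\ell}(x_j)$ thus differ by at most $C\vartheta_j\delta/\nu$. If a trial has a common winner $z$, the same argument at the next stage applies to $F'_{j+1,\ell}(z)$. The two values of $D$ then differ by at most $C\delta/\nu$.

Consequently, a trial has the same winner and the same verdict for all $\tilde\varphi$, unless $\varphi$ has a near tie or the uniform variable is within $C\delta/\nu$ of its threshold for $\varphi$. This has probability at most $C\delta/\nu$. The expected number of trials is 2, so (14) also bounds the probability of disagreement at a modified step. Claim 4 and estimate (4) follow as before. ∎

*Proof of* (i) $\Rightarrow$ (ii) *in Theorem 3 and of Theorem 4.* Identify $e^\perp$ isometrically with $\mathbb R^{p-1}$. For $Y\in\mathcal K_p$, put
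$$\varphi_Y(z)=\min_{y\in Y}\max_i(y_i-z_i)=\min\{t:z+te\in Y+\mathbb R^p_+\},\qquad z\in e^\perp.$$
This function is 1-Lipschitz, with $\varphi_Y\ge-1$ and $\varphi_Y(0)\le1$. Thus $\varphi_Y\in\Phi_{p-1}$. Also $\|\varphi_Y-\varphi_{Y'}\|_\infty\le d_H(Y,Y')$. Apply Theorem 5 with $\kappa=1/(4p)$, and set
$$s(Y)=x^*+\varphi_Y(x^*)e,\qquad x^*=x^*(\varphi_Y).$$
Estimate (1) follows from (4).

Suppose that $w=s(Y)-y\in K^+_{1/p}\setminus\{0\}$ for some $y=z+te\in Y$, where $z\in e^\perp$. Put $S=\langle e,w\rangle>0$. Since $w_i\ge-S/p$, we have $\|w\|\le3S$. Since $t\ge\varphi_Y(z)$, inequality (3) gives
$$S/p=\varphi_Y(x^*)-t\le\kappa\|x^*-z\|\le\kappa\|w\|\le 3S/(4p),$$
a contradiction. As $s(Y)\in Y+\mathbb R^p_+$, it follows that $s(Y)$ belongs to $Y$ and is $K^+_{1/p}$-efficient. ∎

## 5. Necessity of the integral test.

We shall corrugate a two-dimensional frontier at a sequence of scales. Each corrugation is too shallow for a stable rule to react to it. Its direction is chosen so that a fixed convex function of the slope gains at second order and loses almost nothing at first order. The next lemma provides one corrugation. Points of the plane are written $z=(z_1,z_2)$.

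**LEMMA 8.** *Let $\theta,\lambda\in(0,1]$, $\rho>0$, and $\gamma\in(0,1/8]$. Let $b:\mathbb R^2\to[-1,1]$ be continuous, and Lipschitz in $z_2$ with constant $\lambda\theta/\rho$. For every Borel probability measure $\mu$ on $\mathbb R^2$ there are $w\in C^1(\mathbb R^2)$ and a Borel set $E$ with $\mu(E)\ge1-4\gamma$ such that*

(i) *$|w|\le\theta\rho$, and $\partial_2w$ is Lipschitz in $z_2$ with constant $18\theta/\rho$;*

(ii) *$|\partial_1w+b\,\partial_2w|\le5\lambda\theta^2$ everywhere;*

(iii) *$|\partial_2w|\ge\gamma^3\theta/3$ at every point within distance $\gamma\rho/5$ of a point of $E$.*

*Proof.* Put $T=\rho/(\lambda\theta)\ge\rho$. Let $\bar b(z)$ be the mean of $b(z_1,\cdot)$ over $[z_2-\rho,z_2+\rho]$. Then
$$|\bar b|\le1,\qquad|\bar b-b|\le\frac{\rho}{2T},\qquad|\partial_2\bar b|\le\frac1T.$$
Moreover, $\partial_2\bar b$ is continuous, and Lipschitz in $z_2$ with constant $1/(T\rho)$.

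Fix $a\in[0,T]$. On each strip $a+jT\le z_1\le a+(j+1)T$, $j\in\mathbb Z$, let $\xi$ be the $C^1$ solution of
$$\partial_1\xi+\bar b\,\partial_2\xi=0,\qquad\xi(a+jT,z_2)=z_2.$$
The quantity $-\log\partial_2\xi(z)$ is the integral of $\partial_2\bar b$ along the characteristic from the left edge of the strip to $z$. Within a strip, the distance between two characteristics changes by a factor of at most 3. Hence $1/3\le\partial_2\xi\le3$, and $\log\partial_2\xi$ is Lipschitz in $z_2$ with constant $3/\rho$. It follows that $\partial_2\xi$ is Lipschitz in $z_2$ with constant $9/\rho$, and that $\|\nabla\xi\|\le3\sqrt2$.

For $a'\in[0,2\pi]$, define
$$w(z)=\theta\rho\,\sin^2\Big(\frac{\pi(z_1-a)}T\Big)\sin\Big(\frac{\xi(z)}\rho+a'\Big).$$
The squared factor vanishes to second order on the edges of the strips, so $w$ is $C^1$. Statement (i) follows from the bounds on $\xi$. The transport equation gives
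$$|\partial_1w+b\,\partial_2w|\le\frac{\pi\theta\rho}T+\frac{\rho}{2T}\cdot3\theta\le5\lambda\theta^2,$$
which is (ii).

Let $E$ be the set on which both $|\sin(\pi(z_1-a)/T)|$ and $|\cos(\xi/\rho+a')|$ are at least $2\gamma$. A displacement of length at most $\gamma\rho/5$ from a point of $E$ stays in the same strip and leaves both quantities at least $\gamma$. This gives (iii).

Finally, choose $a$ and $a'$ independently and uniformly. Any fixed point then lies outside $E$ with probability at most $4\gamma$. By Fubini's theorem, some choice satisfies $\mu(E)\ge1-4\gamma$. ∎

*Proof of* (iii) $\Rightarrow$ (i) *in Theorem 3.* Let $\alpha$, $C$, and $\mu_Y$ be as in (iii). Put $Z=\{z\in\mathbb R^2:\|z\|\le1/10\}$ and $h_0(z)=50\|z\|^2$. For $h\in C^1(\mathbb R^2)$ with $\|h-h_0\|_\infty\le10^{-3}$, define
$$y_h(z)=p^{-1/2}\big(h(z)e+(z_1,z_2,-z_1-z_2,0,\dots,0)\big),\qquad Y_h=y_h(Z)\in\mathcal K_p.$$
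Then
$$d_H(Y_h,Y_{h'})\le\|h-h'\|_\infty,\qquad\|z-z'\|\le\sqrt p\,\|y_h(z)-y_{h'}(z')\|. \tag{15}$$
If $y_h(z)$ is weakly efficient, then
$$h(z')\ge h(z)-2\|z'-z\|\qquad\text{for all }z'\in Z, \tag{16}$$
since otherwise $y_h(z')$ would be smaller in every coordinate. Taking $z'=0$ shows that $\|z\|<1/20$. Hence $z$ is interior to $Z$, and $\|\nabla h(z)\|\le2$.

Set
$$\gamma=\frac\alpha8,\qquad g=\frac{\gamma^6}{576},\qquad\lambda=\frac{\alpha g}{20},\qquad\Lambda=\frac{150}\lambda,$$
and, for $k\ge1$,
$$\rho_k=\rho_0\Lambda^{-k},\qquad\theta_k=\frac{\gamma}{10\sqrt p\,C\,L(\rho_k^2)}.$$
Since $L$ is slowly varying, we can choose $\rho_0\le10^{-3}$ so small that
$$\theta_k/2\le\theta_{k+1}\le\theta_k,\qquad\theta_k/\rho_k\ge200/\lambda\qquad\text{for all }k\ge1.$$

We construct $h_k=h_{k-1}+w_k$ inductively. Let $\mu_{k-1}$ be the measure on $Z$ that corresponds to $\mu_{Y_{h_{k-1}}}$. Put $H(s)=\sqrt{1+s^2}$. Take $w_k$ and $E_k$ from Lemma 8, applied with $\theta_k$, $\rho_k$, $\mu_{k-1}$, and $b=H'(\partial_2h_{k-1})$. This is legitimate because $H'$ is 1-Lipschitz and the Lipschitz constant of $\partial_2h_{k-1}$ in $z_2$ is at most
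$$100+18\sum_{1\le j<k}\frac{\theta_j}{\rho_j}\le\Big(\frac\lambda2+\frac{72}\Lambda\Big)\frac{\theta_k}{\rho_k}\le\frac{\lambda\theta_k}{\rho_k}. \tag{17}$$
Fix $N\ge1$. For $1\le k\le N$ we have
$$\|h_N-h_{k-1}\|_\infty\le\delta_k:=2\theta_k\rho_k\le10^{-3}. \tag{18}$$

*Claim 1.* For $1\le k\le N$, the inequality $|\partial_2w_k|\ge\gamma^3\theta_k/3$ holds on a set of $\mu_N$-measure at least $\alpha/2$.

Note that $\delta_k\ge\rho_k^2$. By hypothesis, (15), and (18), the measures $\mu_{k-1}$ and $\mu_N$ have a coupling under which, with probability at least $\alpha$, the two points are within distance
$$\sqrt p\,C\delta_kL(\delta_k)\le2\sqrt p\,C\theta_k\rho_kL(\rho_k^2)=\gamma\rho_k/5.$$
The first point lies outside $E_k$ with probability at most $4\gamma=\alpha/2$. Lemma 8(iii) now proves the claim.

*Claim 2.* If $y_{h_N}(z)$ is weakly efficient, then $|\partial_2h_k(z)|\le3$ for $0\le k\le N$.

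The case $k=N$ was noted above. For $1\le k\le N$, apply (16) to $h_N$ at the two points $z\pm(0,\rho_k)$. By (17) and (18),
$$|\partial_2h_{k-1}(z)|\le2+4\theta_k+\lambda\theta_k/2\le3,$$
which proves the claim.

Consider now the function $\Psi(s_1,s_2)=s_1+H(s_2)$. On $[-3,3]$ we have $H''\ge1/32$. So at every point $z$ as in Claim 2,
$$\begin{aligned}\Psi(\nabla h_k)-\Psi(\nabla h_{k-1})&\ge\partial_1w_k+H'(\partial_2h_{k-1})\,\partial_2w_k+\frac{(\partial_2w_k)^2}{64}\\&\ge-5\lambda\theta_k^2+\frac{(\partial_2w_k)^2}{64}.\end{aligned}$$
At such a point, $\Psi(\nabla h_N)\le5$ and $\Psi(\nabla h_0)\ge-5$. Sum over $k$, integrate with respect to $\mu_N$, and use Claim 1. This gives
$$10\ge\Big(\frac{\alpha g}2-5\lambda\Big)\sum_{k=1}^N\theta_k^2=\frac{\alpha g}4\sum_{k=1}^N\theta_k^2.$$
Since $N$ is arbitrary, $\sum_kL(\rho_0^2\Lambda^{-2k})^{-2}<\infty$. As $L$ is monotone, this is equivalent to (2). ∎

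*Remark 1.* The proof uses only problems with two decision variables, a fixed feasible disc, and continuously differentiable objectives. The sets $Y_{h_k}$ are adapted to the rule. The conclusion thus concerns rules fixed before the problem is known. It does not exclude better selections for an individual parametric family.

## 6. Selections of the marginal mapping.

Consider the parametric problem
$$\min\ f(u,x)\quad\text{subject to }x\in X(u),$$
where $f$ takes values in $\mathbb R^p$. Its feasible value mapping is $Y(u)=f(u,X(u))$, and its marginal mapping is $V(u)=\operatorname{Min}Y(u)$.

**THEOREM 9.** *Let $U\subset\mathbb R^q$ be open and bounded. Assume the following conditions:*

(i) *$Y$ has nonempty compact values and is Lipschitz for $d_H$ on $U$;*

(ii) *$\bar u\in U$, and $\bar y$ is a properly efficient point of $Y(\bar u)$;*

(iii) *$L$ is a gauge satisfying* (2)*, or $p=2$ and $L(\delta)=\log\log(16/\delta)$.*

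*Then there are $\epsilon>0$, a constant $C$, and a random Borel selection $y(\cdot)$ of $V$ such that $y(\bar u)=\bar y$, every $y(u)$ is a $K_\epsilon^+$-efficient point of $Y(u)$, and*
$$\mathbb P\Big(\sup_{u'\in U,\ \|u'-u\|\le\delta}\|y(u')-y(u)\|>t\,\delta L(\delta)\Big)\le C/t \tag{19}$$
*for all $u\in U$, $\delta\in(0,1]$, and $t>0$.*

*Under* (i) *and* (ii) *there is also a deterministic Borel selection through $(\bar u,\bar y)$, with $K^+_\epsilon$-efficient values, such that for almost every $u\in U$*
$$\|y(u')-y(u)\|=O\Big(\|u'-u\|\log^a\frac1{\|u'-u\|}\Big)\qquad\text{as }u'\to u. \tag{20}$$
*This holds for every $a>3/2$, and for every $a>1$ when $p=2$.*

*Proof.* Choose $\epsilon\le1/p$ such that $\bar y$ is $K^+_{2\epsilon}$-efficient. The sublinear function $\chi(w)=\max_iw_i+\epsilon\langle e,w\rangle$ is nonpositive exactly on $-K_\epsilon^+$. By compactness of the unit sphere, there is $N>0$ such that $N\chi(w)\ge\|w\|$ whenever $w\notin-\operatorname{int}K^+_{2\epsilon}$. Put
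$$\Theta(y)=c\,\big(y-\bar y+N\chi(y-\bar y)e\big).$$
Here $c>0$ is so small that $u\mapsto\Theta(Y(u))$ is 1-Lipschitz with values in $\mathcal K_p$.

Apart from the translation and the factor $c$, the mapping $\Theta$ preserves each line parallel to $e$ and acts on it affinely with slope $1+N(1+p\epsilon)$. Hence it is a bi-Lipschitz bijection. If $y-y'\in K_\epsilon^+$, then $\chi(y'-\bar y)\le\chi(y-\bar y)$, and so $\Theta(y)-\Theta(y')\in K^+_\epsilon\subset K^+_{1/p}$. Finally, $\Theta(Y(\bar u))\subset\mathbb R^p_+$, so $\Theta(\bar y)=0$ is the only efficient point of this set.

Let $s$ be the rule constructed in section 4. Then $y(u)=\Theta^{-1}\big(s(\Theta(Y(u)))\big)$ has all the properties in the first assertion.

For the second assertion, take $L(\delta)=\sqrt{\log(16/\delta)}\,\log\log(16/\delta)$ if $p\ge3$, and $L(\delta)=\log\log(16/\delta)$ if $p=2$. By (19), the oscillation of $y$ at $u$ on the scale $2^{-j}$ exceeds $2^{-j}j^a$ with probability at most $CL(2^{-j})j^{-a}$. These probabilities are summable for the stated values of $a$. By the Borel–Cantelli lemma, (20) holds almost surely at each fixed $u$, simultaneously for all rational $a$ in the stated range. By Fubini's theorem, almost every seed gives the required selection. ∎

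**COROLLARY 10.** *Let $f$ be locally Lipschitz and let*
$$X(u)=\bigcup_{i=1}^m\{x\in Q_i:g_i(u,x)\le0\},$$
*with $Q_i$ compact and convex and $g_i$ continuously differentiable. Assume that at $\bar u$ each system satisfies the Mangasarian–Fromovitz condition at all its feasible points. Then, for every properly efficient point $\bar y$ of $Y(\bar u)$ and every $L$ as in Theorem 9, the conclusions of that theorem hold on a neighborhood of $\bar u$.*

*Proof.* By (R3), $X$ is compact-valued and Lipschitz near $\bar u$. The same is then true of $Y$, and Theorem 9 applies. ∎

*Remark 2.* Corollary 10 concerns constraint structures of the kind treated in [12, sections 5 and 6]. The results there describe the first-order behavior of the frontier near $\bar y$. They rely on uniform efficiency and on an injectivity or uniqueness condition for the solutions. Here these hypotheses are absent, and a uniform bound on trade-offs along the selection is part of the conclusion. We obtain calmness up to a logarithmic factor and do not assert semi-differentiability.

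*Remark 3.* We have not determined the best gauge for two objectives or the best exponent in (20). The constants have not been optimized, and the rule uses global information about $Y$, so no claim is made about its computational cost.

## REFERENCES

[1] A. Auffinger and W.-K. Chen, *The Parisi formula has a unique minimizer*, Comm. Math. Phys., 335 (2015), pp. 1429–1444.

[2] N. X. D. Bao and T. H. Cao, *Second-order sensitivity of efficient solution maps in parametric vector optimization with set constraints*, preprint, arXiv:2606.28965, 2026.

[3] J. M. Borwein and D. Preiss, *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc., 303 (1987), pp. 517–527.

[4] R. Deville and A. Procházka, *A parametric variational principle and residuality*, J. Funct. Anal., 256 (2009), pp. 3568–3587.

[5] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

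[6] C. Fefferman and P. Shvartsman, *Sharp finiteness principles for Lipschitz selections*, Geom. Funct. Anal., 28 (2018), pp. 1641–1705.

[7] P. G. Georgiev, *Parametric Borwein–Preiss variational principle and applications*, Proc. Amer. Math. Soc., 133 (2005), pp. 3211–3225.

[8] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, *Reproducibility in learning*, in Proceedings of the 54th ACM Symposium on Theory of Computing, 2022, pp. 818–831.

[9] P. Isett, *Hölder Continuous Euler Flows in Three Dimensions with Compact Support in Time*, Ann. of Math. Stud. 196, Princeton University Press, Princeton, 2017.

[10] J. Klemenc and A. Scagliotti, *Trade-off invariance for weighted scalarizations in multi-objective optimization*, preprint, arXiv:2606.24493, 2026.

[11] S. Kumabe and Y. Yoshida, *Lipschitz continuous algorithms for graph problems*, in Proceedings of the 64th IEEE Symposium on Foundations of Computer Science, 2023, pp. 762–797.

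[12] D. T. Luc, M. Soleimani-damaneh, and M. Zamani, *Semi-differentiability of the marginal mapping in vector optimization*, SIAM J. Optim., 28 (2018), pp. 1255–1281.

[13] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica, 7 (1987), pp. 105–113.

[14] J. Nash, *$C^1$ isometric imbeddings*, Ann. of Math. (2), 60 (1954), pp. 383–396.

[15] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Grundlehren Math. Wiss. 317, Springer, Berlin, 2009.

[16] T. Tanino, *Stability and sensitivity analysis in convex vector optimization*, SIAM J. Control Optim., 26 (1988), pp. 521–536.
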